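\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{A devil's staircase in the observation of non-invertible maps over an erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what non-invertibility costs when a $d$-to-one map with $N$ states and $M<N$ outputs is observed over a channel with erasure probability $q$. The observer is a copy of the system, corrected through a continuous gain that depends on the current estimate and output. Performance is measured by local mean square exponential stability. In the known limitation based on Lyapunov exponents, the channel enters through $q^{M/N}$. For two generic classes of systems with $d\geq2$, we prove that the correct power is a smaller number $\nu$, given by an explicit devil's staircase in $M/N$. For a generic expanding map of the torus with a generic output, the best decay factor is $q^{\nu+o(1)}$ as $q\to0$. For generic repellers with $d$ branches and large expansion $\lambda$, it is $\lambda^2q^\nu$ up to constant factors. If $\nu>0$, the critical erasure probability of these repellers is therefore of order $\lambda^{-2/\nu}$ instead of $\lambda^{-2N/M}$. If $\nu=0$, which happens exactly when $M/N\leq1-1/d$, they have no stable observer of this form.
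\end{abstract}

\section{Introduction}
When measurements reach an observer through a lossy link, the instability of the system limits the erasure probability $q$ that can be tolerated. For linear systems this limit has been studied for the Kalman filter in \cite{sinopoli,mo,park}, and for time invariant feedback in \cite{elia}. For a nonlinear map with $N$ states and $M$ outputs, Diwadkar and Vaidya \cite{DV} obtained the necessary condition
\begin{equation}\label{DVbound}
q^{M/N}\exp\Big(\frac2N\sum_{i=1}^N\Lambda_i\Big)<1
\end{equation}
for mean square exponential (MSE) stability of the observer error. Here the $\Lambda_i$ are the Lyapunov exponents of a physical measure, all assumed positive. They remark that the condition should admit an improvement when $1<M<N$. Related necessary conditions for stabilization appear in \cite{VE,DVltv}.

A map of a compact set with such a measure cannot be one-to-one, because it would expand volume in the basin of the measure without bound. Yet the number of preimages plays no role in (\ref{DVbound}). There is reason to think that it should. The directions in which the error is large are determined by the past of the trajectory. A gain that depends on the present state does not know which preimage the trajectory came from, and has to serve all of them at once.

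In this paper we determine the effect of this on the power of $q$. For a $d$-to-one map, $d\geq2$, the ratio $M/N$ is replaced by
\begin{equation}\label{stair}
\nu=\max\Big\{\rho\geq0:\ S_d(\rho)\leq\frac MN\Big\},\qquad
S_d(\rho)=\frac{(d-1)^2}{d}\sum_{i=1}^\infty\frac{\lceil i\rho\rceil}{d^{\,i}} .
\end{equation}
As a function of $M/N$, this is a devil's staircase. It lies strictly below the diagonal, vanishes up to $1-1/d$, and has a plateau at every rational height in $[0,1)$.

The paper makes two contributions. First, for a generic expanding map of the torus with a generic output, the best mean square decay factor is $q^{\nu+o(1)}$ as $q\to0$ (Theorem \ref{torus}). Second, for generic repellers with large expansion $\lambda$, the critical erasure probability is of order $\lambda^{-2/\nu}$, and is zero if $\nu=0$ (Theorem \ref{repeller}). Condition (\ref{DVbound}) gives only $\lambda^{-2N/M}$ for these systems. Both results consist of a limitation and a matching observer. They concern observers that have no state besides the estimate, a class that contains the observers of \cite{DV}, and the stability achieved is local. We know of no earlier result that determines the power of $q$ for many-to-one maps.

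Several ingredients come from earlier work. The function (\ref{stair}) is the rotation number of a contracted rotation of the circle, computed by Ding and Hemmer \cite{ding} and Bugeaud \cite{bugeaud}; see \cite{LN} for an account. Its connection with observers appears to be new. Haimovich and Braslavsky \cite{HB} used dimension counts for subspaces in general position to show that switched linear systems with enough inputs are generically stabilizable. Arbitrarily fast stabilization of switched systems is studied in \cite{picchiotti}. These two papers do not concern erasures. Building an observer from a metric that contracts on the kernel of the output Jacobian follows Sanfelice and Praly \cite{SP}. Our genericity argument treats short periodic orbits separately, as in Takens \cite{takens}.

Section \ref{prelim} states the problem and describes the staircase. Section \ref{main} proves the main results. Examples are given in Section \ref{examples} and conclusions in Section \ref{concl}.

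\section{Preliminaries}\label{prelim}
Let $\mathbb X$ be $\R^N$ or the torus $\T^N=\R^N/\mathbb Z^N$. Consider
\begin{equation}\label{sys}
x_{t+1}=f(x_t),\qquad y_t=\xi_th(x_t),
\end{equation}
where $f:\mathbb X\to\mathbb X$, $h:\mathbb X\to\R^M$ and $1\leq M<N$. The $\xi_t\in\{0,1\}$ are independent, with $\mathrm{Prob}(\xi_t=0)=q=1-p$. We write
\[
A(x)=Df(x),\qquad C(x)=Dh(x),\qquad \cN(x)=\ker C(x).
\]
A prime denotes the transpose, $|u|_P^2=u'Pu$, and $\pi_W$ is the orthogonal projection onto a subspace $W$.

\begin{assumption}\label{ass}
The maps $f$ and $h$ are $C^1$. The state evolves on a nonempty compact set $X=f(X)$, on which $A(x)$ is invertible. Every point of $X$ has exactly $d$ preimages in $X$.
\end{assumption}

Preimages $f^{-t}(z)$ are always taken in $X$. Since $f$ is locally injective and $X$ is compact, distinct preimages of a point are uniformly separated. Their number is constant, so they depend continuously on the point.

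\begin{assumption}\label{obs_ass}
The observer has the form
\begin{equation}\label{obs}
\hat x_{t+1}=f(\hat x_t)+\xi_t\,G(\hat x_t,y_t)\big(y_t-h(\hat x_t)\big),\qquad \hat x_t\in\mathbb X,
\end{equation}
where $G:\mathbb X\times\R^M\to\R^{N\times M}$ is continuous. The gain may be designed with knowledge of $q$.
\end{assumption}

The correction $K(y)-K(\hat y)$ of \cite{DV}, with $K$ of class $C^1$, is the special case $G=\int_0^1DK(\hat y+s(y-\hat y))\,ds$. Let $e_t=x_t-\hat x_t$, taking a shortest representative on the torus.

\begin{definition}[Decay factor]\label{rate}
An observer has decay factor $\beta>0$ if there are $\delta>0$ and $\Gamma<\infty$ such that
\begin{equation}\label{mse}
E\big[\,|e_t|^2\,\mathbf 1\{|e_s|<\delta\text{ for all }s<t\}\big]\leq\Gamma\beta^t|e_0|^2
\end{equation}
for all $t\geq0$, $x_0\in X$ and $|e_0|<\delta$. It is \emph{locally MSE stable} if it has a decay factor less than one. The infimum of the decay factors of all observers (\ref{obs}) is denoted by $\beta^*(q)$.
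\end{definition}

Thus a locally MSE stable observer exists if and only if $\beta^*(q)<1$.

\begin{remark}
The global notion used in \cite{DV} has no indicator in (\ref{mse}) and no restriction on $e_0$. It is stronger, so our lower bounds apply to it. On the torus, only the local notion allows small decay factors. Indeed, when no erasure occurs, the map $\hat x_0\mapsto\hat x_t$ is homotopic to $f^t$, which has nonzero degree if $X=\T^N$. This map is then onto, so a global decay factor is at least $p$.
\end{remark}

The exponent arises from the following recursion on $\{1,\dots,N\}$. Put $w_0=N$. Call step $t$ \emph{free} if $w_t>M$ and \emph{paid} otherwise, and set
\begin{equation}\label{rec}
\bar w_t=\begin{cases}w_t-M&\text{if step $t$ is free,}\\ w_t+N-M&\text{if step $t$ is paid,}\end{cases}
\qquad w_{t+1}=\min\{N,\,d\,\bar w_t\}.
\end{equation}
The map $w\mapsto\bar w$ is a permutation, so each value other than $N$ has at most one predecessor. The first value to be repeated is therefore $N$. Let $n\geq1$ be the first time with $w_n=N$, let $j_t$ be the number of paid steps before time $t$, and define
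\[
k=j_n,\qquad \nu=k/n .
\]
For $d=1$ the recursion is subtraction of $M$ modulo $N$, and $\nu=M/N$.

\begin{lemma}\label{stair_lem}
For $d\geq2$, the number $\nu$ is given by (\ref{stair}). In particular $\nu<M/N$, and $\nu=0$ if and only if $M/N\leq1-1/d$.
\end{lemma}
\begin{IEEEproof}
Put $m=M/N$ and $s_t=j_t+1-w_t/N$. Then $s_0=0$, $s_t/t\to\nu$, and $s_t+m=j_{t+1}+1-\bar w_t/N$. Hence
\[
s_{t+1}=\psi(s_t+m),\qquad \psi(s)=\lfloor s\rfloor+\max\big\{0,\,1-d(\lfloor s\rfloor+1-s)\big\}.
\]
The function $\psi$ is nondecreasing and commutes with integer translations. So if $s_i\leq a$ for an integer $a$, then $s_{t+i}\leq s_t+a$ for all $t$, which gives $i\nu\leq a$. The same holds with the inequalities reversed. Therefore
\[
\lceil s_i\rceil\geq\lceil i\nu\rceil,\qquad \lfloor s_i\rfloor\leq\lfloor i\nu\rfloor .
\]
Solving $\psi(s_{i-1}+m)=s_i$, separately for integer and noninteger $s_i$, gives
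\[
(d-1)\lceil s_i\rceil\leq d\,s_{i-1}-s_i+dm\leq(d-1)(\lfloor s_i\rfloor+1).
\]
Multiply by $d^{-i}$ and sum over $i\geq1$. The terms $d\,s_{i-1}-s_i$ telescope to $s_0=0$, and we obtain
\[
S_d(\nu)\leq m\leq\frac{(d-1)^2}{d}\sum_{i\geq1}\frac{\lfloor i\nu\rfloor+1}{d^{\,i}} .
\]
The right side is the limit of $S_d(\rho)$ as $\rho\downarrow\nu$. Since $S_d$ is strictly increasing, (\ref{stair}) follows. Finally, $S_d(\rho)>\rho$ for $0<\rho<1$, and $S_d(\rho)\to1-1/d$ as $\rho\downarrow0$.
\end{IEEEproof}

\begin{remark}
Being the inverse of a strictly increasing function, the staircase (\ref{stair}) is continuous in the real variable $m=M/N$. Its plateau at a reduced fraction with denominator $b$ corresponds to a jump of $S_d$ and has length $(d-1)^2/(d(d^b-1))$. The plateaus cover $[0,1)$ up to a set of Hausdorff dimension zero \cite[Theorems 3 and 4]{LN}.
\end{remark}

\section{Main results}\label{main}
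Assumptions \ref{ass} and \ref{obs_ass} are in force throughout. Put $L(x)=G(x,h(x))$ and $\cA(x,\xi)=A(x)-\xi L(x)C(x)$. Then
\begin{equation}\label{lin}
e_{t+1}=\cA(x_t,\xi_t)e_t+o(|e_t|)
\end{equation}
uniformly in $x_t\in X$. By the Tietze extension theorem, every continuous $L$ on $X$ comes from some $G$. For an erasure pattern $\omega\in\{0,1\}^t$, let
\[
\Phi_t(x,\omega)=\cA(f^{t-1}(x),\omega_{t-1})\cdots\cA(x,\omega_0).
\]
For $0<q<1$ we also use the weight $\kappa_x(u)$, equal to $1$ if $u\in\cN(x)$ and to $1/q$ otherwise. We first reduce both directions of the problem to the linearized error dynamics. Part (a) below is the linearization step of \cite{DV}.

\begin{lemma}\label{lin_lem}
(a) If an observer has decay factor $\beta$, then $E\|\Phi_t(x,\xi)\|^2\leq N\Gamma\beta^t$ for all $x\in X$ and $t\geq0$.

(b) Let $0<q<1$. Suppose that $P$ is a continuous positive definite matrix function on $X$, and that
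\begin{equation}\label{metric}
|A(x)u|^2_{P(f(x))}\leq\gamma\,\kappa_x(u)\,|u|^2_{P(x)}\qquad\text{for all }x\in X,\ u\in\R^N.
\end{equation}
Then $\beta^*(q)\leq3\gamma$.
\end{lemma}
\begin{IEEEproof}
(a) Fix $t$, take $e_0=\epsilon u$, and let $\epsilon\to0$. For each of the finitely many patterns, the indicator in (\ref{mse}) is eventually one and $e_t/\epsilon\to\Phi_tu$. Thus $E|\Phi_tu|^2\leq\Gamma\beta^t|u|^2$. Sum over an orthonormal basis.

(b) Measure $\cA(x,\xi)$ in the operator norm from $|\cdot|_{P(x)}$ to $|\cdot|_{P(f(x))}$. Fix $\bar x\in X$, and let $\Pi$ be the $P(\bar x)$-orthogonal projection onto $\cN(\bar x)$. The matrix $A(\bar x)(I-\Pi)$ vanishes on $\cN(\bar x)$, so it equals $\bar LC(\bar x)$ for some $\bar L$. With this gain $\cA(\bar x,1)=A(\bar x)\Pi$, whose squared norm is at most $\gamma$. The same gain gives $\|\cA(x,1)\|^2\leq2\gamma$ for $x$ near $\bar x$. This condition is convex in the gain, so a partition of unity yields a continuous $L$ that satisfies it on all of $X$.

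Also $\|\cA(x,0)\|^2\leq\gamma/q$, so $E\|\cA(x,\xi)\|^2\leq3\gamma$. Given $\beta>3\gamma$, (\ref{lin}) provides $\delta>0$ such that
\[
E\big[|e_{t+1}|^2_{P(x_{t+1})}\,\big|\,\xi_0,\dots,\xi_{t-1}\big]\leq\beta|e_t|^2_{P(x_t)}\quad\text{whenever }|e_t|<\delta .
\]
Iterating gives (\ref{mse}).
\end{IEEEproof}

Next we attach subspaces to the recursion (\ref{rec}). Let $W_0(x)=\R^N$, and define
\begin{equation}\label{sub}
V_t(x)=\begin{cases}W_t(x)\cap\cN(x)&\text{if step $t$ is free,}\\ W_t(x)+\cN(x)&\text{if step $t$ is paid,}\end{cases}
\qquad W_{t+1}(z)=\sum_{x\in f^{-1}(z)}A(x)V_t(x).
\end{equation}
Informally, $W_t(z)$ is spanned by errors that no gain can remove in $t$ steps with $j_t$ erasures. The sum over preimages is where non-invertibility enters.

\begin{definition}[Regular point]\label{regular}
A point $z\in X$ is regular if, for all $0\leq t<n$ and $x\in f^{-(n-t)}(z)$,
\[
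\rank C(x)=M,\qquad \dim V_t(x)=\bar w_t,\qquad \dim W_{t+1}(f(x))=w_{t+1}.
\]
\end{definition}

The second condition says that $W_t+\cN=\R^N$ at a free step, and that $W_t\cap\cN=\{0\}$ at a paid step. Regularity depends only on the matrices $A(x),C(x)$ at the nodes $x\in f^{-j}(z)$, $1\leq j\leq n$, of the preimage tree. We call these matrices the \emph{data} of $z$. Given the conditions that precede it, each condition states that a certain matrix has maximal rank. Hence regularity is an open property of the data, and the subspaces (\ref{sub}) vary continuously with regular data.

We now show that regularity is typical. Label the $d$ preimages of each node by $1,\dots,d$. For a node $x\in f^{-j}(z)$, put $\tilde C(x)=C(x)(Df^j(x))^{-1}$.

\begin{lemma}\label{generic}
There is a polynomial $\Delta$ in the entries of the matrices $\tilde C$ of a labeled tree, depending only on $N$, $M$ and $d$, such that $\Delta\neq0$ implies regularity. There are also invertible matrices $A^*_1,\dots,A^*_d$ and a matrix $C^*$ such that $\Delta\neq0$ when every node with label $i$ carries the data $(A_i^*,C^*)$.
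\end{lemma}
\begin{IEEEproof}
Let $b_1,\dots,b_N$ be the standard basis, let $C^*=[\,I_M\ \ 0\,]$, and put $g_j=b_{j+M}$ with indices modulo $N$. Let $A_i^*$ be a permutation matrix such that
\[
A_i^*g_j=b_{d(j-1)+i}\qquad\text{whenever }d(j-1)+i\leq N .
\]
If $W_t=\spn(b_1,\dots,b_{w_t})$, then $V_t=\spn(g_1,\dots,g_{\bar w_t})$ at both kinds of step. Consequently $\sum_iA_i^*V_t=\spn(b_1,\dots,b_{w_{t+1}})$. By induction, these data are regular.

For general data, transport the subspaces at $x\in f^{-j}(z)$ by $Df^j(x)$. This turns (\ref{sub}) into the same recursion with $I$ in place of $A$ and $\tilde C$ in place of $C$. Go through the rank conditions in order. For each, select a maximal minor that is nonzero in the example above. Wherever the minors selected so far are nonzero, Cramer's rule gives bases, polynomial in the $\tilde C$, of the subspaces constructed so far. The next minor is then a polynomial as well. Let $\Delta$ be the product of all the selected minors.
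\end{IEEEproof}

The following lemma is the core of the argument. It shows that the $n$ steps leading to a regular point are worth exactly $k$ erasures.

\begin{lemma}\label{block}
Let $z$ be regular. There is a constant $c$, independent of $L$ and $q$ and valid for all data near those of $z$, such that the following hold.

(a) For every $u\in\R^N$ there are $x\in f^{-n}(z)$ and a pattern $\omega\in\{0,1\}^n$ with at most $k$ zeros such that $|\Phi_n(x,\omega)'u|\geq c^{-n}|u|$.

(b) For $0<q<1$, $0\leq t\leq n$ and $x\in f^{-(n-t)}(z)$, define $R_t(x)$ by
\[
|u|^2_{R_t(x)}=q^{-j_t}\big(|u|^2+q^{-1}\dist(u,W_t(x))^2\big).
\]
Then $R_0=I$ and $R_n=q^{-k}I$, and for $t<n$,
\begin{equation}\label{step}
|A(x)u|^2_{R_{t+1}(f(x))}\leq c\,\kappa_x(u)\,|u|^2_{R_t(x)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
(a) For an integer $j$, let $F_t^j(x)$ be $\{0\}$, $W_t(x)$ or $\R^N$, according as $j<j_t$, $j=j_t$ or $j>j_t$. We claim that for $\zeta\in f^{-(n-t-1)}(z)$,
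\begin{equation}\label{filt}
F_{t+1}^j(\zeta)=\sum_{x\in f^{-1}(\zeta)}A(x)\Big[F_t^{j-1}(x)+\big(F_t^j(x)\cap\cN(x)\big)\Big].
\end{equation}
The bracket is $\{0\}$ for $j<j_t$ and $\R^N$ for $j>j_t+1$. For $j=j_t$ and $j=j_t+1$ it is $W_t\cap\cN$ and $W_t+\cN$, respectively. By regularity, these two spaces are $V_t$ and $\R^N$ at a free step, and $\{0\}$ and $V_t$ at a paid step. This proves (\ref{filt}).

By (\ref{filt}), there is a constant $c$ with the following property. For every $u$ and $j$, some $x\in f^{-1}(\zeta)$ makes one of
\[
\big|\pi_{F_t^{j-1}(x)}A(x)'u\big|,\qquad \big|\pi_{F_t^j(x)\cap\cN(x)}A(x)'u\big|
\]
at least $c^{-1}|\pi_{F_{t+1}^j(\zeta)}u|$. In the first case put $\omega_t=0$ and $\tilde\jmath=j-1$. Otherwise put $\omega_t=1$ and $\tilde\jmath=j$. The range of $C(x)'$ is orthogonal to $\cN(x)$, so the second quantity is unchanged when $A(x)$ is replaced by $A(x)-L(x)C(x)$. In both cases, whatever the gain,
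\[
\big|\pi_{F_t^{\tilde\jmath}(x)}\cA(x,\omega_t)'u\big|\geq c^{-1}\big|\pi_{F_{t+1}^j(\zeta)}u\big| .
\]
Start from $\zeta=z$, $j=k$ and $u\neq0$, noting that $F_n^k(z)=\R^N$. Apply this step for $t=n-1,\dots,0$, each time replacing $(\zeta,j,u)$ by $(x,\tilde\jmath,\cA(x,\omega_t)'u)$. We arrive at
\[
\big|\pi_{F_0^j(x)}\Phi_n(x,\omega)'u\big|\geq c^{-n}|u|>0,
\]
where $k-j$ is the number of zeros of $\omega$. Since $F_0^j=\{0\}$ for $j<0$, there are at most $k$ zeros.

(b) Since $A(x)V_t(x)\subseteq W_{t+1}(f(x))$, the left side of (\ref{step}) is at most
\[
\|A(x)\|^2\,q^{-j_{t+1}}\big(|u|^2+q^{-1}\dist(u,V_t(x))^2\big).
\]
At a free step, $j_{t+1}=j_t$ and the parenthesis is at most $2q^{-1}|u|^2$. This proves (\ref{step}) for $u\notin\cN$. For $u\in\cN$, use $\dist(u,W_t\cap\cN)\leq c_1\dist(u,W_t)$, which holds because these are seminorms on $\cN$ with the same null space.

At a paid step, $j_{t+1}=j_t+1$ and $\dist(u,V_t)\leq\dist(u,W_t)$. This proves (\ref{step}) for $u\notin\cN$. For $u\in\cN$ we have $\dist(u,V_t)=0$, and $|u|\leq c_1\dist(u,W_t)$ because $W_t\cap\cN=\{0\}$.

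Every constant used is controlled by the largest or the smallest nonzero singular value of a matrix that has constant rank and varies continuously with regular data. The constants are therefore locally uniform.
\end{IEEEproof}

Irregular points cannot always be avoided. For example, every smooth $h:\T^N\to\R^M$ has critical points. Our general estimate allows a limited number of them. We call $f^{-in}(z)$ the $i$th \emph{generation} of $z$, and we call a generation regular if all its points are regular.

\begin{theorem}\label{two}
Let $\ell>B\geq0$ be integers. Suppose that for every $z\in X$, at most $B$ of the generations $0,\dots,\ell-1$ of $z$ fail to be regular. Then there is a constant $c$ such that
\begin{equation}\label{twosided}
c^{-1}q^{\,\nu+B/\ell}\leq\beta^*(q)\leq c\,q^{\,\nu-B/\ell},\qquad 0<q<1 .
\end{equation}
In particular, if every point is regular, then $c^{-1}q^\nu\leq\beta^*(q)\leq c\,q^\nu$.
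\end{theorem}
\begin{IEEEproof}
Let $T=n\ell$. By openness and compactness, $X$ has a finite cover by relatively open sets $U_\alpha$ with the following property. On each $U_\alpha$, a fixed selection of $\ell-B$ generations is regular, and Lemma \ref{block} holds at all their points with a common constant $c_0$. Enlarge $c_0$ so that it also bounds $\|A\|^2$ and $\|A^{-1}\|$ on $X$.

\emph{Lower bound.} Consider an observer with decay factor $\beta$. Given $z\in U_\alpha$ and $u$, move backward through $\ell$ blocks of length $n$. From a point of a selected generation, use Lemma \ref{block}(a). From a point of any other generation, use any backward path and $n$ erasures. This produces $x\in f^{-T}(z)$ and a pattern with at most $k\ell+nB=T(\nu+B/\ell)$ zeros such that $|\Phi_T(x,\omega)'u|\geq c_0^{-T}|u|$.

The construction can be repeated from $x$. So for every multiple $t$ of $T$, there are a point $x$ and a pattern with at most $t(\nu+B/\ell)$ zeros such that $\|\Phi_t(x,\omega)\|\geq c_0^{-t}$. If $q\leq1/2$, this pattern has probability at least $2^{-t}q^{t(\nu+B/\ell)}$. Letting $t\to\infty$ in Lemma \ref{lin_lem}(a) gives
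\[
\beta\geq\tfrac12c_0^{-2}q^{\,\nu+B/\ell}.
\]
If $q>1/2$, the pattern consisting only of zeros gives $\beta\geq\frac12c_0^{-2}$.

\emph{Upper bound.} For each $\alpha$, we define $P_t^\alpha$ on $f^{-(T-t)}(U_\alpha)$ for $0\leq t\leq T$, one block at a time, starting with $P_0^\alpha=I$. Suppose that $P^\alpha_{in}=aI$ for a constant $a$. If generation $\ell-i-1$ is selected, put $P^\alpha_{in+s}=aR_s$ for $0\leq s\leq n$. Otherwise put $P^\alpha_{in+s}=aI$. These matrix functions are continuous, they satisfy (\ref{step}) with constant $c_0$, and $P_T^\alpha=q^{-k(\ell-B)}I$.

Let $\chi_\alpha$ be a partition of unity subordinate to the cover, and put
\[
P_t(x)=\sum_\alpha\chi_\alpha\big(f^{T-t}(x)\big)P_t^\alpha(x).
\]
The weights in $P_t(x)$ and in $P_{t+1}(f(x))$ coincide, so the $P_t$ satisfy (\ref{step}) on all of $X$. Let $\theta=q^{k(\ell-B)/T}$. Then $\theta^TP_T=P_0$, and hence
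\[
P:=\sum_{t=0}^{T-1}\theta^tP_t=\sum_{t=0}^{T-1}\theta^{t+1}P_{t+1}.
\]
Use the first expression at $x$ and the second at $f(x)$. This shows that $P$ satisfies (\ref{metric}) with $\gamma=c_0\theta$. Since $\theta\leq q^{\nu-B/\ell}$, Lemma \ref{lin_lem}(b) completes the proof.
\end{IEEEproof}

\begin{remark}
The exponent is not special to the mean square. If $|e|^2$ is replaced by $|e|^s$ in (\ref{mse}), for any $s>0$, then (\ref{twosided}) holds with another constant. The lower bound is proved in the same way. For the upper bound, use the metric and the gain constructed for erasure probability $q^{2/s}$.
\end{remark}

We apply Theorem \ref{two} first to expanding maps of $X=\T^N$, that is, maps with $|Df^t(x)u|\geq c\mu^t|u|$ for some $c>0$ and $\mu>1$. A $C^2$ expanding map has a unique physical measure \cite{KS}, and all its Lyapunov exponents are positive. These maps thus satisfy the ergodic hypothesis of \cite{DV}. Fix $d\geq2$ and $2\leq r<\infty$. Let $\mathcal E$ be the set of $C^r$ pairs $(f,h)$ in which $f$ is a $d$-to-one expanding map of $\T^N$ and $h:\T^N\to\R^M$. It is open in the $C^r$ topology, and so is a Baire space.

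\begin{theorem}[Expanding maps of the torus]\label{torus}
For all $(f,h)$ in a residual subset of $\mathcal E$,
\[
\lim_{q\to0}\frac{\log\beta^*(q)}{\log q}=\nu .
\]
\end{theorem}
\begin{IEEEproof}
For $\ell>N$, let $\mathcal E_\ell$ be the set of pairs that satisfy the hypothesis of Theorem \ref{two} with $B=N$. By (\ref{twosided}), the conclusion holds on $\bigcap_\ell\mathcal E_\ell$. Each $\mathcal E_\ell$ is open, because regularity is open, preimages depend continuously on $(f,z)$, and $\T^N$ is compact. To prove that it is dense, we may start from a $C^\infty$ pair. Let $T=n\ell$.

\emph{Short periodic orbits.} Let $Z$ be the set of periodic points of period at most $T$. At every fixed point of $f^j$ the matrix $Df^j-I$ is invertible. So $Z$ is finite, and its cardinality is unchanged by $C^1$-small perturbations. The finite set $Z_T=f^{-T}(Z)$ contains $f^{-j}(Z)$ for all $j\leq T$.

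Give each point $x$ of the torus a label $i(x)$, bijectively on each fiber of $f$. Consider a point in one of the generations $0,\dots,\ell-1$ of a point of $Z$. The value of $\Delta$ there is a rational function of the matrices $(A(x),C(x))_{x\in Z_T}$. It is not identically zero, even if some point occurs more than once in the tree, because it is nonzero for $A(x)=A^*_{i(x)}$ and $C(x)=C^*$. Hence an arbitrarily small change of these matrices makes all of these finitely many values nonzero.

Realize this change by a small smooth perturbation of $(f,h)$ that keeps the values of $f$ on $Z_T$. The new map has the same set $Z$. It is still $d$-to-one, so it has the same preimages of $Z$ up to depth $T$. The first $\ell$ generations of every $z\in Z$ are now regular. They remain so when $h$ is replaced by $h+g$ with $g$ small in $C^1$. From now on $f$ is fixed.

\emph{All other points.} If $z\notin Z$, the sets $f^{-j}(z)$, $0\leq j\leq T$, are pairwise disjoint. Let $\mathcal G$ be a finite dimensional space of $\R^M$-valued trigonometric polynomials, of degree so high that $Dg$ can be prescribed arbitrarily at any $d+\dots+d^T$ distinct points.

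Let $O\subset\T^N\setminus Z$ be a small open ball, on which the inverse branches of the iterates of $f$ are smooth. Choose $N+1$ of the first $\ell$ generations, and one inverse branch leading to each. Map $(z,g)\in O\times\mathcal G$ to the $N+1$ tuples of matrices $\tilde C$ of the chosen points, computed for the output $h+g$. These tuples involve $Dg$ at pairwise distinct points, so the map is a submersion.

The set $\{\Delta=0\}$ lies in the union of the finitely many smooth hypersurfaces $\{\partial^a\Delta=0,\ \nabla\partial^a\Delta\neq0\}$, where $a$ is a multi-index. So the set of $(z,g)$ for which all $N+1$ chosen points are irregular lies in finitely many submanifolds of dimension
\[
N+\dim\mathcal G-(N+1)<\dim\mathcal G .
\]
Its projection to $\mathcal G$ has measure zero. Countably many choices of balls, generations and branches cover all cases. Hence, for almost every $g$, no $z\notin Z$ has more than $N$ irregular generations among the first $\ell$. A sufficiently small such $g$ gives $(f,h+g)\in\mathcal E_\ell$.
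\end{IEEEproof}

To see the staircase in the critical probability itself, we let the expansion grow while $d$ stays fixed. Let $\phi:\R^N\to\R^N$ and $h:\R^N\to\R^M$ be $C^1$. Let $a_1,\dots,a_d$ be distinct zeros of $\phi$ at which $D\phi$ is invertible. Choose disjoint closed balls $U_i$ centered at the $a_i$, on each of which $\phi$ is a diffeomorphism onto its image. Put $U=\bigcup_iU_i$ and
\begin{equation}\label{family}
f=\lambda\phi,\qquad X=X_\lambda=\{x:\ f^t(x)\in U\text{ for all }t\geq0\}.
\end{equation}
This is the $N$-dimensional analogue of the invariant Cantor set of the logistic map with a large parameter.

\begin{theorem}[Strongly expanding repellers]\label{repeller}
There is an open dense set $\mathcal R$ of tuples $(A_i,C_i)_{i=1}^d$, of full Lebesgue measure, with the following property. If $(D\phi(a_i),Dh(a_i))_{i=1}^d\in\mathcal R$, then there are $c$ and $\lambda_0$ such that the system (\ref{family}) satisfies
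\begin{equation}\label{scaling}
c^{-1}\lambda^2q^\nu\leq\beta^*(q)\leq c\,\lambda^2q^\nu\qquad\text{for all }\lambda\geq\lambda_0,\ 0<q<1 .
\end{equation}
For such $\lambda$ and $\nu>0$, a locally MSE stable observer (\ref{obs}) exists when $q<(c\lambda^2)^{-1/\nu}$, and none exists when $q\geq(\lambda^2/c)^{-1/\nu}$. For $\nu=0$ and $\lambda$ large, none exists for any $q\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal R$ consist of the tuples, with all $A_i$ invertible, that give regular data when every node with label $i$ carries $(A_i,C_i)$. It is open. By Lemma \ref{generic}, its complement lies in a proper algebraic subset.

For large $\lambda$ we have $U/\lambda\subset\phi(U_i)$ for all $i$. So each point of $U$ has exactly one preimage in each $U_i$, at distance $O(1/\lambda)$ from $a_i$. It follows that $X_\lambda$ is nonempty and satisfies Assumption \ref{ass}. It also follows that $(A(x)/\lambda,C(x))$ tends to $(D\phi(a_i),Dh(a_i))$, uniformly on $X_\lambda\cap U_i$.

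Dividing $A$ by $\lambda$ does not change the subspaces (\ref{sub}). So for large $\lambda$ every point is regular, and Lemma \ref{block} holds for $(A/\lambda,C)$ with a constant independent of $\lambda$. Run the proof of Theorem \ref{two} with $\ell=1$ and $B=0$ for the matrices $A/\lambda$ and $L/\lambda$. Undoing the scaling multiplies $\Phi_t$ by $\lambda^t$ and $\gamma$ by $\lambda^2$. Lemma \ref{lin_lem} then gives (\ref{scaling}).
\end{IEEEproof}

\begin{remark}
Every Lyapunov exponent on $X_\lambda$ is $\log\lambda+O(1)$. Condition (\ref{DVbound}), evaluated on any invariant measure, therefore reads $q=O(\lambda^{-2N/M})$. By Lemma \ref{stair_lem}, this is too large by a power of $\lambda$ for every $d\geq2$ and every $M<N$. For $d=1$ it is of the right order.

The loss is not caused by poor observability. For generic tuples, each of the finitely many matrices with block rows $C_{i_t}A_{i_{t-1}}\cdots A_{i_0}$, $0\leq t<N$, has rank $N$. To see this, take all pairs equal to one observable pair. The observability rank condition of \cite{DV} then holds on $X_\lambda$ for large $\lambda$.
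\end{remark}

\begin{remark}
Suppose in addition that $\phi$ and $h$ are affine near each $a_i$, and that the values $h(a_i)$ are distinct. Then for large $\lambda$ the $W_t$, and hence $P$, do not depend on $x$. The gain $\bar L$ in the proof of Lemma \ref{lin_lem}(b) takes a single value $L_i$ on $X_\lambda\cap U_i$. Any $K$ with $DK=L_i$ near $h(a_i)$ realizes it. In this case the upper bound in (\ref{scaling}) is attained by the output injection $K(y)-K(\hat y)$ of \cite{DV}.
\end{remark}

\subsection{Entropy and the number of outputs}
The systems of Theorems \ref{torus} and \ref{repeller} have topological entropy $H_{\rm top}=\log d$. By Lemma \ref{stair_lem}, their exponent $\nu$ is positive exactly when
\[
H_{\rm top}<\log\frac{N}{N-M}.
\]
Unlike the entropy condition $M\log q+2H_\mu<0$ of \cite{DV}, this condition does not involve the channel. It fails exactly when $d(N-M)\geq N$, so that the unobserved directions at the preimages of a point are numerous enough to span the whole space. In that regime there is an explicit bound, which needs no genericity and also covers a perfect channel.

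\begin{theorem}\label{floor}
For every $0\leq q<1$, we have $\beta^*(q)\geq\sigma^2$, where
\[
\sigma=\inf_{z\in X,\ |u|=1}\ \max_{x\in f^{-1}(z)}\big|\pi_{\cN(x)}A(x)'u\big| .
\]
\end{theorem}
\begin{IEEEproof}
By independence, $E\Phi_t(x,\xi)$ is the product of the matrices $A-pLC$ along the orbit of $x$. Since $\pi_{\cN}C'=0$, we have $|(A-pLC)'u|\geq|\pi_{\cN}A'u|$. Choosing a maximizing preimage $t$ times in succession gives a point $x$ with $\|E\Phi_t(x,\xi)\|\geq\sigma^t$. Jensen's inequality and Lemma \ref{lin_lem}(a) finish the proof.
\end{IEEEproof}

\section{Examples}\label{examples}
\noindent{\bf Two branches.} Table \ref{tab} lists the recursion (\ref{rec}) for $d=2$, together with the order of the critical erasure probability in Theorem \ref{repeller}. The plateau $\nu=1/2$ is $2/3\leq M/N\leq5/6$. With six states, for instance, three outputs admit no stable observer for large $\lambda$. Four outputs give a threshold of order $\lambda^{-4}$, and a fifth output does not change that order.

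\begin{table}[ht]
\caption{Order of the critical erasure probability for $d=2$}\label{tab}
\centering
\begin{tabular}{cc|l|c|c|c}
$N$&$M$&$w_0,\dots,w_n$&$\nu$&Theorem \ref{repeller}&Condition (\ref{DVbound})\\ \hline
2&1&$2,2$&$0$&no observer&$\lambda^{-4}$\\
9&5&$9,8,6,2,9$&$1/4$&$\lambda^{-8}$&$\lambda^{-18/5}$\\
5&3&$5,4,2,5$&$1/3$&$\lambda^{-6}$&$\lambda^{-10/3}$\\
6&4&$6,4,6$&$1/2$&$\lambda^{-4}$&$\lambda^{-3}$\\
6&5&$6,2,6$&$1/2$&$\lambda^{-4}$&$\lambda^{-12/5}$\\
7&6&$7,2,6,7$&$2/3$&$\lambda^{-3}$&$\lambda^{-7/3}$
\end{tabular}
\end{table}

\noindent{\bf An observable torus map with no stable observer of the form (\ref{obs}).} On $\T^3$, with subscripts now denoting coordinates, let
\[
f(x)=4(x_2,x_3,x_1),\qquad h=(\cos\vartheta-1,\ \sin\vartheta),\qquad \vartheta(x)=2\pi x_1+\tfrac12\sin2\pi x_2 .
\]
Lebesgue measure is the unique physical measure, and all three Lyapunov exponents equal $\log4$. Condition (\ref{DVbound}) thus holds for $q<1/64$.

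The row space of $C(x)$ is spanned by $(1,\eta,0)$, where $\eta=\frac12\cos2\pi x_2$. Three consecutive outputs therefore measure the directions $(1,\eta_0,0)$, $(0,1,\eta_1)$ and $(\eta_2,0,1)$, where $\eta_t=\eta(f^t(x))$. Their determinant is $1+\eta_0\eta_1\eta_2\geq7/8$, so the observability rank condition holds uniformly.

On each fiber of $f$, the coordinate $x_2$ runs through a coset of $\frac14\mathbb Z$. So $\eta$ takes two opposite values $\pm\bar\eta$ with $1/8\leq\bar\eta^2\leq1/4$. For a unit vector $u$, the average of $|\pi_{\cN(x)}u|^2$ over two such preimages is
\[
1-\frac{u_1^2+\bar\eta^2u_2^2}{1+\bar\eta^2}\geq\frac{\bar\eta^2}{1+\bar\eta^2}\geq\frac19 .
\]
Since $A/4$ is a constant orthogonal matrix, Theorem \ref{floor} gives $\beta^*(q)\geq16/9$. No observer (\ref{obs}) is locally MSE stable, even when $q=0$.

\section{Conclusions}\label{concl}
For observers whose only state is the estimate, non-invertibility imposes a limitation that the Lyapunov exponent condition does not detect. For generic expanding maps of the torus and generic strongly expanding repellers, the power of the erasure probability in the best local decay factor is the staircase (\ref{stair}), rather than $M/N$. We have determined this power, but not the constants that accompany it. We have not shown that it can be achieved with global stability on repellers. Observers with additional states, such as the extended Kalman filter, can retain information about the past of the trajectory and are not subject to our lower bounds.

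\end{document}
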